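\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[section]{placeins}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\setlist{leftmargin=2em,itemsep=2pt,topsep=4pt}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cT}{\mathcal T}
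\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\Plan}{\textnormal{\textsc{Plan}}}
\newcommand{\Cover}{\textnormal{\textsc{Cover}}}
\DontPrintSemicolon

\title{The Minimax Regret of Every Stochastic Probing Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

\begin{abstract}
We study repeated stochastic probing with unknown distributions. In each of
$T$ rounds, a learner adaptively opens some of $n$ independent boxes along a
path of a known tree. It sees only the boxes it opens, and earns a bounded
payoff that may depend arbitrarily on the path and on the contents. The
repeated prophet inequality is one payoff on the simplest tree, a single
path. We determine the minimax regret of every tree. It is
$\widetilde\Theta(\sqrt{dT})$ for all $T\ge w^2d$, where $d$ is an explicit
combinatorial dimension and $w\le d$ is the width of the tree. The condition
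on $T$ cannot be relaxed in general. The upper bound needs neither
monotonicity nor finite supports, and for a given dimension it is only
polylogarithmic in the number of boxes and the depth. In particular,
unrestricted probing has minimax regret $\widetilde\Theta(n\sqrt T)$, while
the repeated prophet secretary problem has regret $\widetilde O(\sqrt T)$
against the optimal online policy.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many problems in stochastic optimization share one form. There are $n$ boxes
with independent random contents. A policy opens them one at a time, subject
to known rules, and its payoff depends on what it has found. In the prophet
inequality the order is fixed and the payoff is the last value seen
\citep{krengel}. In Pandora's problem the order is free and each opening has
a price \citep{weitzman}. In general the permitted sequences of decisions
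form a tree, as with the prefix-closed probing constraints of \citet{gupta}.

We consider the repeated version in which the distributions are unknown.
The contents are redrawn in each of $T$ rounds, and the learner sees only the
boxes that it opens. This is called semi-bandit feedback, or prefix feedback
when the order is fixed. Regret is measured against the best adaptive policy
for the true distributions.

One line of work gives general guarantees by assuming \emph{monotonicity}:
the contents are real numbers, and the optimal value is monotone under
stochastic dominance. \citet{agarwal} obtain regret
$\widetilde O(n\sqrt T)$ for such problems, and \citet{hu} improve this to
$\widetilde O(\sqrt{nT})$. These bounds treat all trees alike.

A second line shows that the tree can matter a great deal. For the prophet
inequality, \citet{jin} prove that the sample complexity does not grow with
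$n$. \citet{wang} then obtains regret $O(\sqrt T\log^2(nT))$ under prefix
feedback, answering a question of \citet{liu}. That argument uses threshold
policies and the fact that the observed sets are nested. It leaves open
what, in general, takes the place of $n$:
\begin{quote}
\emph{Which property of a probing problem's decision tree determines its
regret?}
\end{quote}

We answer this question for every tree, in the worst case over payoffs. For a
set $I$ of boxes and $i\in I$, let $L_i(I)$ count the ways to reach box $i$
without opening another box of $I$. We prove that the minimax regret is
\[
 \widetilde\Theta\bigl(\sqrt{dT}\bigr),
 \qquad\text{where}\qquad
 d=\max_{I\subseteq[n]}\ \sum_{i\in I}\log_2\bigl(1+L_i(I)\bigr).
\]
This holds for $T\ge w^2d$, where $w$ is the largest size of a set $I$ for
which all the counts are positive. The contents may lie in arbitrary spaces,
and the payoff may be any known function with values in $[0,1]$.
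Table~\ref{tab:examples} lists some consequences.

\begin{table}[ht]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Permitted decisions (arbitrary payoff in $[0,1]$) & Regret\\
\midrule
Fixed order, at most $k$ acceptances & $\widetilde\Theta(\sqrt{kT})$\\
Uniformly random order, at most $k$ acceptances & $\widetilde O(\sqrt{kT})$\\
Descend a hierarchy of distinct boxes with $L$ leaves & $\widetilde\Theta(\sqrt{LT})$\\
Open any $k$ boxes, in any order & $\widetilde\Theta(\sqrt{nkT})$\\
No restriction & $\widetilde\Theta(n\sqrt T)$\\
\bottomrule
\end{tabular}
\caption{Consequences of the main theorem. The two-sided bounds hold for
$T\ge w^2d$. The bound for random order holds for all $T$.}
\label{tab:examples}
\end{table}

The result is statistical. Our algorithm calls backward induction on
empirical distributions $\widetilde O(w)$ times, and for a general payoff
each call can take exponential time.

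\paragraph{The challenge}
There are three obstacles. First, an optimal policy can depend on the whole
history. There is no small policy class over which to take a union bound, and
the empirical distributions need not approach the true ones in total
variation. Bounding the error separately at each step would lose a
polynomial in the depth. Second, exploration has to be cheap.
\citet{wang} shows that optimism at individual boxes already loses a factor
$\sqrt n$ on a single path. In a general tree we also lack the nesting that
repairs this. Third, the cost of observing a box and the number of choices
that depend on it do not simply multiply. A tree may contain one box that
decides among exponentially many options, and many other boxes that decide
only one each. The learner has to find out which of these options are
competitive and divide its observations accordingly.

\paragraph{Our approach}
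We show that one run of empirical backward induction estimates the
suboptimality of \emph{all} policies at once. Its error along a path is a
martingale when the samples are exposed from the leaf upward. The total
variance along the path of any policy is bounded by a constant in
expectation, whatever the depth.

These estimates serve as prices for exploration. The learner keeps a set $U$
of boxes that still need attention, and looks for a cheap policy that opens a
sizeable fraction of $U$. If it finds one, playing it shrinks $U$. If it does
not, then good policies rarely visit nodes whose paths meet $U$ heavily. The
definition of $d$ then forces half of the boxes in $U$ to have few other
nodes, and such boxes need few samples. In both cases the learner makes
progress.

\section{Related Work}
\label{sec:related}

\paragraph{Learning to stop and to probe}
\citet{guo} bound the sample complexity of prophet inequalities and Pandora's
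problem, and \citet{gatmiry} study their regret under bandit feedback.
Semi-bandit learning of monotone problems is studied by \citet{agarwal},
\citet{hu} and \citet{zhuo}. \citet{harada} consider problems beyond the
monotone class. We know of no earlier bound that is tight for each probing
structure. Our exposure of the samples in reverse order comes from
\citet{jin}; \citet{wang} calls the underlying property triangularity. From
\citet{wang} we also take the phase structure, in which a near-optimal policy
covers the observations of all near-optimal policies, and the use of dyadic
sample counts. Exploration of this kind goes back to the contextual bandit
algorithm of \citet{dudik}.

\paragraph{Random order}
The prophet secretary problem is due to \citet{esfandiari}.
\citet{dutting} approximate its optimal online policy for known
distributions. \citet{cristi} show that a constant number of samples nearly
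achieves its worst-case competitive ratio. We compete with the optimal online
policy of each instance, under prefix feedback.

\paragraph{Feedback graphs}
The width $w$ plays the role of the independence number for bandits with side
observations \citep{mannor,alon}. The quantity $\sum_i\log(1+L_i)$ appears in
\citet{chen}, where the arms are split into disjoint groups and a pull reveals
a whole group. That setting corresponds to a tree of depth one, and our lower
bound embeds such an instance. \citet{kocak} show that the independence
number governs the regret only for large horizons. The same phenomenon
accounts for our condition $T\ge w^2d$.

\section{Problem Setting and Main Guarantee}
\label{sec:model}

Box $i\in[n]$ has content $X_i\sim D_i$ in a measurable space, and
$X\sim D=\bigotimes_iD_i$ is drawn afresh in each round. A \emph{probing tree}
$\cT$ is a finite tree with root $o$ in which every other node $v$ carries a
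box $i(v)$. Every box occurs somewhere, and no box occurs twice on a path from
the root. Siblings may carry the same box. They then represent different
decisions taken before that box is opened.

Write $v^-$ for the parent of $v$. Write $u\preceq v$ if $u$ is a non-root
node on the path from $o$ to $v$, possibly $v$ itself. Let
$P(v)=\{i(u):u\preceq v\}$. Each node has a measurable payoff
$f_v(x)\in[0,1]$ that depends only on the coordinates in $P(v)$. The learner
knows $\cT$ and $f$, but not $D$.

A policy starts at the root. At a node $v$ it has seen $X_i$ for $i\in P(v)$.
It either stops and earns $f_v(X)$, or moves to a child and opens that child's
box. Policies may be randomized. With $S$ denoting the stopping node, define
\[
 V(\pi)=\E_\pi f_S(X),\qquad
 \Delta(\pi)=V^\star-V(\pi),\qquad
 q_i^\pi=\Pp_\pi\bigl(i\in P(S)\bigr),
\]
where $V^\star=\max_\pi V(\pi)$. Backward induction shows that the maximum is
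attained. A learner that plays $\pi_t$ in round $t$ has regret
$\Reg_T=\E\sum_{t\le T}\Delta(\pi_t)$. We assume $T\ge2$, and tildes hide
powers of $\log(nT)$.

\begin{definition}[Dimension and width]
A non-root node $v$ is \emph{private} for $I\subseteq[n]$ if
$P(v)\cap I=\{i(v)\}$. Let $L_i(I)$ be the number of private nodes that carry
box $i$. The \emph{dimension} and the \emph{width} of $\cT$ are
\[
 d=\max_{I}\sum_{i\in I}\log_2\bigl(1+L_i(I)\bigr),
 \qquad
 w=\max\bigl\{|I|:L_i(I)\ge1\text{ for all }i\in I\bigr\}.
\]
\end{definition}

We have $1\le w\le d$. The number of all nodes that carry box $i$ is
$L_i:=L_i(\{i\})$, so $\log_2(1+L_i)\le d$.

\begin{theorem}[Main guarantee]
\label{thm:main}
Let $\cT$ be any probing tree.
\begin{enumerate}[label=(\alph*)]
\item For all payoffs, all distributions and all $T$,
Algorithm~\ref{alg:full} satisfies
\[
 \Reg_T=O\bigl(\sqrt{dT}\,\log^4(nT)+wd\,\log^{12}(nT)\bigr).
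\]
\item For every $T\ge w^2d$ there are finite content spaces and payoffs for
which every learner has $\Reg_T\ge\sqrt{dT}/500$ under some product
distribution.
\end{enumerate}
Hence the minimax regret of $\cT$ is $\widetilde\Theta(\sqrt{dT})$ for all
$T\ge w^2d$.
\end{theorem}

The theorem also reaches a model that is not a probing tree. In the
\emph{random-order model}, the boxes arrive in a fresh uniformly random order
in each round. The learner sees the identity and content of each arrival, and
accepts or rejects it. The round ends when the learner chooses, and at the
latest with the $k$th acceptance. Later arrivals are not observed. The payoff
is a known $[0,1]$-valued function of the observed sequence and the decisions.
The prophet secretary problem is the case in which $k=1$ and the payoff is
the accepted value.

\begin{theorem}[Random order]
\label{thm:random}
In the random-order model there is a learner with regret
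$\widetilde O(\sqrt{kT})$ against the optimal online policy for $D$.
\end{theorem}

\section{The Algorithm}
\label{sec:algorithm}

Part (a) is trivial if $d>T$, so assume $d\le T$. Throughout, set
\[
 \ell=\lceil40\ln(nT)\rceil,\qquad
 \delta=e^{-\ell/4},\qquad
 \Gamma=\lceil16000\,d\ell^6\rceil,\qquad
 M_\eps=2^{20}\ell^2\Gamma/\eps .
\]
Then $\delta\le(nT)^{-10}$. The algorithm runs in phases at scales
$\eps=1,\frac12,\frac14,\dots$. Each phase uses a behavior policy $B$ to
collect samples and builds the behavior policy of the next phase.

\paragraph{Tasks and planning}
A \emph{task} consists of bounded measurable stopping payoffs $h_v(x)\le1$ and
entry costs $\gamma_v(x)\ge0$. They depend on the coordinates in $P(v)$ and in
$P(v^-)$, respectively. We require that for every $v$ and $x$, either
$h_v(x)\ge0$ or some child of $v$ has entry cost zero. The cost and the value
of a policy are
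\[
 \gamma(\pi)=\E_\pi\sum_{u\preceq S}\gamma_u(X),
 \qquad
 J(\pi)=\E_\pi h_S(X)-\gamma(\pi).
\]
Given samples $Y_{i,1},\dots,Y_{i,m_i}$ of each box, empirical backward
induction defines
\begin{equation}
 W_v(x)=\max\Bigl\{h_v(x),\ \max_{u:\,u^-=v}\bigl(Q_u(x)-\gamma_u(x)\bigr)\Bigr\},
 \qquad
 Q_u(x)=\frac1{m_{i(u)}}\sum_{s=1}^{m_{i(u)}}W_u\bigl(x;Y_{i(u),s}\bigr).
 \label{eq:induction}
\end{equation}
Here $W_u(x;y)$ is $W_u$ evaluated with coordinate $i(u)$ set to $y$. These
functions are defined for every $x$, including contents that were never
sampled. By the requirement on tasks, they take values in $[0,1]$. The
\emph{greedy policy} always takes the first maximizing option in
\eqref{eq:induction}. The \emph{deficit} of a policy is
\[
 A(\pi)=\E_\pi\Bigl[W_S-h_S+\sum_{u\preceq S}\bigl(W_{u^-}-Q_u+\gamma_u\bigr)\Bigr],
\]
where all functions are evaluated at a fresh $X\sim D$. Every deficit is
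nonnegative, and the greedy policy has deficit zero.

\begin{algorithm}[htbp]
\caption{$\Plan(B,M,\text{task})$}
\label{alg:plan}
Play $B$ for $M$ rounds, and let $N_i$ be the number of openings of box $i$\;
Let $m_i$ be the largest power of two that is at most $N_i/4$\;
Play $B$ for $M$ more rounds, and keep the first $m_i$ new samples of each box $i$\;
\Return{the functions \eqref{eq:induction} and their greedy policy}\;
\end{algorithm}

The first batch serves only to fix the sample sizes. If some $N_i<8$, or if
the second batch has too few samples, the learner gives up and stops at the
root in all remaining rounds.

\paragraph{Priced exploration}
A phase first plans for the original task, $h=f$ and $\gamma=0$. Denote the
resulting functions, greedy policy and deficit by $W^0$, $Q^0$, $\pi_0$ and
$A_0$. For a set $\cH$ of nodes and $\theta\in[\eps,1]$, put
$\lambda=\theta/\eps$. The \emph{exploration task} for $(\cH,\theta)$ is
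\[
 h_v=\ind\{v\in\cH\}-\lambda\,(W^0_v-f_v),
 \qquad
 \gamma_v=\lambda\,(W^0_{v^-}-Q^0_v).
\]
This is a task, because the option chosen by $\pi_0$ is always free. With
$H(\pi)=\Pp_\pi(S\in\cH)$, we have
\begin{equation}
 J(\pi)=H(\pi)-\lambda A_0(\pi),
 \qquad
 \gamma(\pi)\le\lambda A_0(\pi).
 \label{eq:exploration}
\end{equation}

\paragraph{Covering}
Algorithm~\ref{alg:cover} takes a probability level $\theta$ and a complexity
level $c$. Each box either becomes \emph{covered}, meaning that it has been
opened often, or is \emph{discarded} together with a short list of its nodes.

\begin{algorithm}[htbp]
\small
\caption{$\Cover(\theta,c)$, within a phase with behavior $B$ and scale $\eps$}
\label{alg:cover}
$U\gets[n]$; $b\gets8\min\{w,d/c\}$; $s_i\gets0$ for all $i$\;
\While{$U\ne\emptyset$}{
 $\cH\gets\{v:|P(v)\cap U|>|U|/b\}$\;
 $\rho\gets$ the greedy policy of $\Plan(B,M_\eps,\text{exploration task for }(\cH,\theta))$\;
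 Run a \emph{trial} of $\ell/\theta$ rounds: play $\rho$ until it has stopped in $\cH$ in $\ell$ rounds (the \emph{hits}), and play $\pi_0$ after that\;
 For each $i\in U$, add to $s_i$ the number of hits in which box $i$ was opened\;
 \If{the trial \emph{failed}, that is, had fewer than $\ell$ hits}{
  \ForEach{$i\in U$}{
   $\cL\gets\{v\notin\cH:i(v)=i\}$\;
   \lIf{$\log_2(1+|\cL|)<c$}{discard $i$ from $U$ with list $\cL$}
  }
 }
 Remove from $U$, as covered, every $i$ with $s_i\ge\ell$\;
}
\Return{$B_{\theta,c}$, the uniform mixture of the policies played in all trial rounds}\;
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Full-horizon schedule, interrupted after $T$ rounds}
\label{alg:full}
$B\gets B_0$, the policy of Lemma~\ref{lem:initial}; $\eps\gets1$\;
\While{rounds remain}{
 $(W^0,Q^0,\pi_0)\gets\Plan(B,M_\eps/\eps,\text{original task})$\;
 Call $\Cover(\theta,c)$ for all $\theta\in\{\eps,2\eps,4\eps,\dots,1\}$ and all powers of two $c\in[1,d]$\;
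 $B'\gets\frac\eps2B_0+(1-\frac\eps2)\cdot(\text{uniform mixture of the }B_{\theta,c})$\;
 $B\gets B'$; $\eps\gets\eps/2$\;
}
\end{algorithm}

A phase that completes its first call of \Plan{} has $\eps\ge T^{-1/2}$. So
at most $\ell$ phases begin, and in each phase $\theta$ and $c$ each take
fewer than $\ell$ values.

The invariant weighs the observations of a box against the number of relevant
nodes that carry it. A \emph{code} is a function $\kappa\ge1$ on the non-root
nodes with $\sum_v2^{-\kappa(v)}\le n\ell^2$. Codes occur only in the
analysis. A maximum over no nodes is zero.

\begin{definition}[Good behavior]
\label{def:good}
A policy $B$ is \emph{$\eps$-good} if $\Delta(B)\le60\eps$, if
$q_i^B\ge\eps/\Gamma$ for all $i$, and if there is a code $\kappa$ such that
every policy $\pi$ satisfies
\begin{equation}
 \E_\pi\max_{u\preceq S}\frac{\kappa(u)}{q^B_{i(u)}}
 \le\Gamma\Bigl(1+\frac{\Delta(\pi)}\eps\Bigr).
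 \label{eq:coverage}
\end{equation}
\end{definition}

We show in Section~\ref{sec:closure} that, with high probability, a phase
turns an $\eps$-good policy into an $(\eps/2)$-good one.

\section{Three Deterministic Lemmas}
\label{sec:deterministic}

The first lemma converts the definitions of $d$ and $w$ into a bound on the
number of boxes that can be hard at the same time.

\begin{lemma}[Few boxes have many light nodes]
\label{lem:light}
Let $U\subseteq[n]$ and $g,c\ge1$. Suppose that every $i\in U$ is carried by
at least $2^c-1$ nodes $v$ with $|P(v)\cap U|\le g$. Then
$|U|\le4g\min\{w,d/c\}$.
\end{lemma}

\begin{proof}
Form $I$ by keeping each box of $U$ independently with probability $1/(2g)$.
Let $a_i$ be the number of nodes in the hypothesis that carry $i$, and let
$a_i'$ be the number of these that are private for $I$. Given $i\in I$, each
of them is private with probability at least $1/2$, by a union bound. Hence
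$\E\sum_{i\in I}a_i'/a_i\ge|U|/(4g)$.

Concavity gives
$\log_2(1+a_i')\ge(a_i'/a_i)\log_2(1+a_i)\ge c\,a_i'/a_i$. So the sum never
exceeds $d/c$. The sum is also at most the size of $I'=\{i\in I:a_i'\ge1\}$.
Every box of $I'$ has a node that is private for $I'$, so $|I'|\le w$.
\end{proof}

\begin{lemma}[Initial behavior]
\label{lem:initial}
There is a policy $B_0$, computable from $\cT$ and $T$, with
\[
 q_i^{B_0}\ge\frac{\log_2(1+L_i)}{8d\ell^2}\qquad\text{for all }i.
\]
This policy is $1$-good.
\end{lemma}

\begin{proof}
For a power of two $c\in[1,d]$, let $U_c=\{i:\log_2(1+L_i)\ge c\}$. Apply
Lemma~\ref{lem:light} to a nonempty $U\subseteq U_c$ with
$g=\max_v|P(v)\cap U|$. It shows that some $P(v)$ contains at least a
$c/(4d)$ fraction of $U$. Greedy selection therefore covers $U_c$ by at most
$1+(4d/c)\ln n\le4d\ell/c$ sets $P(v)$.

Let $B_0$ choose $c$ uniformly and walk to a uniformly chosen node of this
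cover, or stay at the root if $U_c$ is empty. For box $i$, the largest
$c\le\log_2(1+L_i)$ gives the stated bound. The code
$\kappa(v)=\log_2(1+L_{i(v)})$ then shows that $B_0$ is $1$-good.
\end{proof}

\begin{lemma}[Covering terminates quickly]
\label{lem:trials}
A call of \Cover{} runs at most $5b\ell$ trials, and at most $\ell$ of them
fail.
\end{lemma}

\begin{proof}
Split the trials into stretches. A stretch that begins with $|U|=N$ ends with
the first trial after which $|U|\le N/2$. There are at most
$1+\log_2n\le\ell$ stretches.

Consider a failed trial, and let $U'\subseteq U$ be the set of boxes that it
does not discard. Each of them is carried by at least $2^c-1$ nodes with
$|P(v)\cap U'|\le|U|/b$. If $U'$ is nonempty, then $|U|/b\ge1$ and
Lemma~\ref{lem:light} gives $|U'|\le|U|/2$. So a failed trial ends its
stretch.

A successful trial in the stretch adds at least $\ell N/(2b)$ to the counters
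of the $N$ boxes with which the stretch began. A counter is below $\ell$
before its last increase and grows by at most $\ell$ in a trial, so it stays
below $2\ell$. Hence a stretch has at most $4b$ successful trials, and at most
$5b$ trials in all.
\end{proof}

\section{Concentration Bound}
\label{sec:statistics}

If \eqref{eq:induction} used true expectations, then $J(\pi)+A(\pi)=W_o$
would hold for every policy. We show that this identity survives sampling.

\begin{theorem}[Simultaneous accuracy]
\label{thm:accuracy}
Condition on the history before a call $\Plan(B,M,\text{task})$. Suppose that
$B$ is $\eps$-good and $M_\eps\le M\le T$, and fix $\eta\in(0,1]$. With
probability at least $1-2\delta$, the call succeeds and every policy $\pi$
satisfies
\begin{equation}
 \bigl|J(\pi)+A(\pi)-W_o\bigr|
 \le8\eta\bigl(W_o+\gamma(\pi)\bigr)
 +\frac{1100\,\ell^2\Gamma}{\eta M}\Bigl(1+\frac{\Delta(\pi)}\eps\Bigr).
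 \label{eq:accuracy}
\end{equation}
\end{theorem}

The bound includes policies that are chosen after seeing the samples. It
rests on the following lemma, which is proved in
Appendix~\ref{app:concentration}.

\begin{lemma}[Concentration along all paths]
\label{lem:paths}
Fix a task, a code $\kappa$, powers of two $m_i\in[2,T]$, and $\eta\in(0,1]$.
Draw $m_i$ independent samples from each $D_i$. With probability at least
$1-\delta$, every policy $\pi$ satisfies
\[
 \bigl|J(\pi)+A(\pi)-W_o\bigr|
 \le8\eta\bigl(W_o+\gamma(\pi)\bigr)
 +\frac{65\,\ell^2}\eta\,\E_\pi\max_{u\preceq S}\frac{\kappa(u)}{m_{i(u)}}
 +5\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
In each batch, the number of openings of box $i$ is binomial with mean
$Mq_i^B\ge32\ell$. By Chernoff bounds, except with probability
$4ne^{-4\ell}\le\delta$, all these counts lie in $[Mq_i^B/2,\,2Mq_i^B]$. In
that case $2\le Mq_i^B/16\le m_i\le Mq_i^B/2$, and the call succeeds.

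The decision to open a box is independent of its content. We may therefore
generate the second batch from independent tapes, one for each box, by reading
the next entry whenever the box is opened. Given the first batch, the numbers
$m_i$ are fixed, and the retained samples are the first $m_i$ entries of each
tape. Apply Lemma~\ref{lem:paths} to these entries, with the code from
Definition~\ref{def:good}. By \eqref{eq:coverage}, the expectation in the
lemma is at most $16\Gamma(1+\Delta(\pi)/\eps)/M$. Since $\delta\le1/M$, this
gives \eqref{eq:accuracy}.
\end{proof}

\section{Phase Closure and Final Regret}
\label{sec:closure}

Let $\mathcal E$ be the event that the following statements hold throughout.
If a trial is interrupted by the horizon, imagine that it is completed.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item Every call of \Plan{} that has an $\eps$-good input and fits within the
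horizon satisfies Theorem~\ref{thm:accuracy}. We take $\eta=\eps/64$ for the
original task and $\eta=1/16$ for exploration tasks. Nor does the learner give
up during an interrupted call with an $\eps$-good input.
\item In every trial, the number $R$ of rounds in which $\rho$ is played
satisfies $R\,H(\rho)\le3\ell$.
\item Whenever a call of \Cover{} covers box $i$, the policies $\pi_t$ of its
trial rounds satisfy $\sum_tq_i^{\pi_t}\ge\ell/4$.
\end{enumerate}
Statement (E1) fails for a given call with probability at most $2\delta$. For
(E2), a Chernoff bound shows that $\lceil2\ell/H(\rho)\rceil$ plays of $\rho$
contain $\ell$ hits except with probability $\delta$; the case $H(\rho)=0$ is
trivial. For (E3), the process
\begin{equation}
 \exp\Bigl(\sum_t\bigl(\ind\{\text{box $i$ is opened in round }t\}-2q_i^{\pi_t}\bigr)\Bigr),
 \label{eq:ville}
\end{equation}
taken over the trial rounds of one call, is a supermartingale. A violation
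makes it exceed $e^{\ell/2}$. By Ville's inequality, this happens for some box
with probability at most $ne^{-\ell/2}\le\delta$. There are at most $T$ trials
and at most $T$ calls of each kind, so $\Pp(\mathcal E^c)\le4T\delta$.

\begin{proposition}[Invariant propagation]
\label{prop:closure}
On $\mathcal E$, consider a phase at scale $\eps$ whose input is $\eps$-good.
The gaps of the policies played in any of its trials average at most $27\eps$.
If the phase is completed, its output $B'$ is $(\eps/2)$-good.
\end{proposition}

\begin{proof}
\emph{Step 1: deficits measure gaps.}
For the original task, \eqref{eq:accuracy} with $\eta=\eps/64$ and
$M=M_\eps/\eps$ gives
\[
 \bigl|V(\pi)+A_0(\pi)-W_o^0\bigr|\le\frac\eps4+\frac{\Delta(\pi)}8 .
\]
Applied to an optimal policy, this gives $W_o^0\ge V^\star-\eps/4$. Applied to
$\pi_0$, it gives $W_o^0\le V^\star+\eps/4$. Hence
$|A_0(\pi)-\Delta(\pi)|\le\eps/2+\Delta(\pi)/8$, and for every $\pi$,
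\begin{equation}
 A_0(\pi)\le\eps+2\Delta(\pi),
 \qquad
 \Delta(\pi)\le\eps+2A_0(\pi).
 \label{eq:gap}
\end{equation}
In particular $\Delta(\pi_0)\le\eps$.

\emph{Step 2: explorers are cheap and nearly best.}
Consider an exploration task, with root value $W_o\ge0$, deficit $A$ and
greedy policy $\rho$. The last term of \eqref{eq:accuracy} is at most
$(\eps+\Delta(\pi))/8$. By \eqref{eq:gap} and $\theta\ge\eps$, this is at most
$(\theta+\lambda A_0(\pi))/4$. Together with \eqref{eq:exploration}, we get
\[
 \bigl|H(\pi)-\lambda A_0(\pi)+A(\pi)-W_o\bigr|
 \le\frac{W_o}2+\frac{3\lambda A_0(\pi)}4+\frac\theta4 .
\]
Since $A(\rho)=0$ and $A(\pi)\ge0$, it follows that
\[
 \frac{W_o}2+\frac{\lambda A_0(\rho)}4\le H(\rho)+\frac\theta4,
 \qquad
 H(\pi)\le\frac{3W_o}2+2\lambda A_0(\pi)+\frac\theta4 .
\]
Using \eqref{eq:gap} again, we conclude that
\begin{equation}
 \Delta(\rho)\le3\eps+\frac{8\eps}\theta H(\rho),
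 \qquad
 H(\pi)\le3H(\rho)+3\theta+\frac{4\theta}\eps\Delta(\pi)
 \quad\text{for all }\pi .
 \label{eq:explorer}
\end{equation}

By (E2) and the first inequality, the gaps in a trial sum to at most
$3\eps\ell/\theta+24\eps\ell/\theta$. This proves the first claim, and it
gives $\Delta(B')\le\eps/2+27\eps\le60(\eps/2)$.

In a failed trial $R=\ell/\theta$, so (E2) gives $H(\rho)\le3\theta$. The
second inequality in \eqref{eq:explorer} then shows that the set $\cH$ of a
failed trial satisfies
\begin{equation}
 \Pp_\pi(S\in\cH)\le12\,\theta\Bigl(1+\frac{\Delta(\pi)}\eps\Bigr)
 \qquad\text{for all }\pi .
 \label{eq:rare}
\end{equation}

\emph{Step 3: opening probabilities.}
The component $B_0$ ensures that
\begin{equation}
 q_i^{B'}\ge\frac{\eps\log_2(1+L_i)}{16d\ell^2}\ge\frac{\eps/2}\Gamma
 \qquad\text{for all }i.
 \label{eq:floor}
\end{equation}
By Lemma~\ref{lem:trials}, $\Cover(\theta,c)$ has at most
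$40d\ell^2/(c\theta)$ trial rounds. Its output has weight at least
$1/(2\ell^2)$ in $B'$. If it covers box $i$, then (E3) gives
\begin{equation}
 q_i^{B'}\ge\frac1{2\ell^2}\cdot\frac\ell4\cdot\frac{c\theta}{40d\ell^2}
 =\frac{c\theta}{320\,d\ell^3}.
 \label{eq:covered}
\end{equation}

\emph{Step 4: the new code.}
Collect all lists with which boxes were discarded in this phase. For each
box, add the list of all nodes that carry it. This gives at most $n\ell^2$
lists. Define
\[
 \kappa(v)=\min\bigl\{\log_2(1+|\cL|):\cL\text{ is a list that contains }v\bigr\}.
\]
Each list contributes at most $1$ to $\sum_v2^{-\kappa(v)}$, so $\kappa$ is a
code. Also $\kappa(v)\le\log_2(1+L_{i(v)})\le d$.

Let $Z=\max_{u\preceq S}\kappa(u)/q^{B'}_{i(u)}$ and $G=640d\ell^3$. By
\eqref{eq:floor}, we always have $Z\le G/\eps$. Fix a level $\theta$, and
suppose that $S$ lies outside the set $\cH$ of every failed trial at this
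level. We claim that $Z\le G/\theta$.

Take $u\preceq S$, and let $c$ be the largest power of two with
$c\le\kappa(u)$. Since $P(u)\subseteq P(S)$, the node $u$ also lies outside all
these sets $\cH$. If $\Cover(\theta,c)$ had discarded $i(u)$, its list would
contain $u$, and we would have $\kappa(u)<c$. So that call covered $i(u)$. Now
\eqref{eq:covered} and $\kappa(u)<2c$ prove the claim.

At most $\ell^2$ trials fail at each level $\theta$. By \eqref{eq:rare}, we
have $\Pp_\pi(Z>G/\theta)\le12\ell^2\theta(1+\Delta(\pi)/\eps)$. Summing over
the levels gives
\[
 \E_\pi Z\le G+\sum_\theta\frac{2G}\theta\,\Pp_\pi\Bigl(Z>\frac G\theta\Bigr)
 \le25G\ell^3\Bigl(1+\frac{\Delta(\pi)}\eps\Bigr)
 \le\Gamma\Bigl(1+\frac{\Delta(\pi)}{\eps/2}\Bigr).
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The event $\mathcal E^c$ contributes at most $4T^2\delta\le1$ to the regret.
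On $\mathcal E$, Lemma~\ref{lem:initial} and Proposition~\ref{prop:closure}
show that the phase at scale $\eps$ has an $\eps$-good input. By
Lemma~\ref{lem:trials}, it runs at most $40w\ell^3$ trials. The gaps in one
trial sum to at most $27\eps\ell/\theta\le27\ell$. The total gap of the phase
is therefore at most
\[
 60\eps\cdot\frac{2M_\eps}\eps+40w\ell^3\bigl(60\eps\cdot2M_\eps+27\ell\bigr)
 =O\Bigl(\frac{d\ell^8}\eps+wd\ell^{11}\Bigr).
\]
Let $\eps_\star=\ell^4\sqrt{d/T}$. The phases with $\eps\ge\eps_\star$
contribute $O(d\ell^8/\eps_\star+wd\ell^{12})$. In later phases the gaps
average at most $60\eps_\star$, apart from at most one interrupted trial.
Those phases contribute at most $60\eps_\star T+27\ell$. The sum is
$O(\ell^4\sqrt{dT}+wd\ell^{12})$.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $I$ attain the maximum in the definition of $d$. Removing a box that has
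no private node cannot decrease the sum. So we may assume that every $i\in I$
has a nonempty set $\cL_i$ of private nodes, and then $|I|\le w$. Put
$c_i=\log_2(1+|\cL_i|)$ and $\eps=\sqrt{d/(50T)}$. Since $T\ge w^2d$, we have
$\eps\le1/(7w)$.

\emph{The instance.}
Box $i\in I$ contains one bit $X_i(v)$ for each $v\in\cL_i$. The other boxes
have constant contents. Set
\[
 f_o=\frac34+\frac\eps4,
 \qquad
 f_v=\frac{1+X_i(v)}2\ \text{ for }v\in\cL_i,
 \qquad
 f_v=0\ \text{ at all other nodes}.
\]
Under $\Pp_0$, all bits are independent and fair. Under $\Pp_v$, the bit of
the private node $v$ has mean $\frac12+\eps$ instead. Suppose that a learner
has regret at most $R=\eps T/64$ under all these distributions. Let $N_i$ be
the number of rounds in which it opens box $i$.

\emph{Some box is rarely opened.}
On any path, the first node that carries a box of $I$ is private. Under
$\Pp_0$, its expected payoff is $\eps/4$ less than that of the root. Moving
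past it loses at least another $1/2$, because all its descendants pay zero.
Hence every policy satisfies
\[
 \Delta(\pi)\ge\frac\eps4\,\Pp_\pi\bigl(|P(S)\cap I|\ge1\bigr)
 +\frac12\,\Pp_\pi\bigl(|P(S)\cap I|\ge2\bigr)
 \ge\frac\eps4\,\E_\pi|P(S)\cap I| ,
\]
where the second inequality uses $\eps|I|\le2$. So
$\sum_{i\in I}\E_0N_i\le4R/\eps$. Since $\sum_{i\in I}c_i=d$, some $i\in I$
has $\E_0N_i\le4Rc_i/(\eps d)$. Fix this $i$, and let
$m=\lfloor c_i/(100\eps^2)\rfloor\le T/2$. Markov's inequality gives
\[
 \Pp_0(N_i>m)\le\frac{400R\eps}d=\frac18 .
\]

\emph{A better node can hide there.}
Let $L=|\cL_i|$, and let $\overline\Pp$ be the average of $\Pp_v$ over
$v\in\cL_i$. Generate the contents from tapes as before. The event
$\{N_i>m\}$ depends on the tape of box $i$ only through its first $m$ entries.
The likelihood ratios for different $v$ are independent under $\Pp_0$. So the
$\chi^2$-divergence of these entries under $\overline\Pp$ from their law under
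$\Pp_0$ is
\[
 \frac{(1+4\eps^2)^m-1}L\le\frac{e^{c_i/25}-1}L
 \le\frac{(1+L)^{1/16}-1}L\le\frac1{16}.
\]
The total variation distance is thus at most $1/8$, and
$\overline\Pp(N_i\le T/2)\ge3/4$.

Under $\Pp_v$, stopping at $v$ earns $\frac34+\frac\eps2$ in expectation. Any
policy earns at most $\frac34+\frac\eps4+\frac\eps4q_i^\pi$. The regret,
averaged over $v\in\cL_i$, is therefore at least
$\frac\eps4\cdot\frac34\cdot\frac T2>R$. This is a contradiction. Finally,
$R=\sqrt{dT}/(64\sqrt{50})\ge\sqrt{dT}/500$.
\end{proof}

\begin{remark}[The condition on $T$ is needed]
Take $w$ boxes. Give the root $L$ children for each box, and add one path that
opens all the boxes. This tree has width $w$ and dimension
$d=\Theta(w\log(1+L))$. Follow the extra path for $m$ rounds and then commit
to the greedy policy. Lemma~\ref{lem:paths}, with the constant code
$\log_2(2+L)$, bounds its gap by $\widetilde O(\sqrt{d/(wm)})$. The best $m$
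gives regret
\[
 \widetilde O\bigl((d/w)^{1/3}T^{2/3}\bigr)
 =\widetilde O\Bigl(\sqrt{dT}\cdot\bigl(T/(w^2d)\bigr)^{1/6}\Bigr)
\]
for every payoff. So the threshold $w^2d$ cannot be lowered by more than
logarithmic factors for all trees.
\end{remark}

\section{Consequences}
\label{sec:consequences}

\subsection{Computing the dimension}

\begin{corollary}
\label{cor:examples}
The following hold for $T\ge w^2d$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the boxes are opened in a fixed order, with any finite sets
of decisions in between. Then $w=1$ and $d=\max_i\log_2(1+L_i)$. If the
decisions are to accept or reject, and the round ends at the latest with the
$k$th acceptance, where $k\le n$, the minimax regret is
$\widetilde\Theta(\sqrt{kT})$.
\item If all nodes carry distinct boxes and the tree has $L$ leaves, the
minimax regret is $\widetilde\Theta(\sqrt{LT})$.
\item Suppose that the boxes may be opened in any order, as long as the opened
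set stays in a downward-closed family. Let $r_i\ge1$ be the largest size of a
member that contains $i$. Over payoffs that may depend on the order of
opening, the minimax regret is
$\widetilde\Theta\bigl(\sqrt{T\sum_ir_i}\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Only the earliest box of $I$ can have private nodes. With at most $k$
acceptances, a node records fewer than $k$ earlier acceptances, and the
decision about the last box seen is included in the payoff. So
$\max_iL_i=\sum_{j<k}\binom{n-1}j$, which lies between $2^{k-1}$ and
$n^{k-1}$.

(ii) The nodes that are private for a set $I$ form an antichain, and every
antichain arises in this way. So $d=w=L$.

(iii) We have $L_i\le n^{r_i-1}$, so $d\le\log_2(2n)\sum_ir_i$. For the
converse, choose $I$ by fair coin flips. Let $F_i\ni i$ be a member of size
$r_i$, and let $a=|F_i\setminus I|$. If $i\in I$, then each subset of
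$F_i\setminus I$, followed by $i$, gives a private node. Thus
$\log_2(1+L_i(I))\ge\max\{1,a\}\ge(1+a)/2$. Given $i\in I$, the mean of $a$ is
$(r_i-1)/2$. Taking expectations gives $d\ge\sum_ir_i/8$.
\end{proof}

For $k=1$, part (i) extends the $\widetilde O(\sqrt T)$ rate of \citet{wang}
to every bounded payoff that depends on the observed prefix, with larger
logarithmic factors.

\subsection{Random order}

Arrivals in random order are dependent, because they are drawn without
replacement. We simulate drawing with replacement, which turns the problem
into a tree of width one.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\emph{The slot problem.}
Take $N=\lceil n\ln(nT^2)\rceil$ \emph{slots} in a fixed order. Each slot
independently contains a uniform index $j\in[n]$ and a draw from $D_j$. Call a
slot \emph{new} if its index has not appeared earlier in the round, and a
\emph{repeat} otherwise. The new slots are distributed as arrivals in random
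order. They include all boxes except with probability $T^{-2}$.

A node of the tree records the current slot and at most $k-1$ marked earlier
slots. Its payoff is the original payoff of the sequence of new slots, with
the marked ones accepted. If the current slot is new, the better decision is
taken for it. This tree has $w=1$ and $d\le1+(k-1)\log_2N$. Its optimal value
is at least that of the original problem minus $T^{-2}$. By
Theorem~\ref{thm:main}(a), Algorithm~\ref{alg:full} has regret
$\widetilde O(\sqrt{kT})$ on it. From now on, $\ell$ is the parameter of this
tree.

The payoffs ignore the draws in repeats. By induction in
\eqref{eq:induction}, so do all the functions and policies that the algorithm
constructs. Such a policy can be played in the original problem with the same
value, as follows. When $a$ boxes have been seen, declare the next slot a
repeat with probability $a/n$, with a uniform index among those seen.
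Otherwise fill it with the next real arrival.

\emph{Filling in the repeats.}
The draws in repeats are still needed as samples. To supply them, start with
$2\ell^2$ rounds that reject every arrival and so observe every box. After
each simulated round, play the same policy for $4\ell$ further rounds. Call
all these additional rounds \emph{spare}. Then fill in the repeats of the
simulated round. The $s$th repeat with index $j$, counted over all simulated
rounds, receives the $s$th content of box $j$ seen in spare rounds.

Think of the contents in spare rounds as successive entries of independent
tapes. The simulation uses each entry at most once and does not otherwise
look at the spare rounds. So it follows the law of the slot problem exactly,
unless it requests an entry that has not yet been seen. Until that happens,
the unseen entries are independent of the history.

Fix $j$. Let $p$ be the running sum, over simulated rounds, of the conditional
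probability of seeing box $j$. Each of the following holds at all times,
except with probability $Te^{-\ell/2}$.
\begin{itemize}
\item Index $j$ occurs at most $\ell$ times in each simulated round. This is a
Chernoff bound, since $N/n\le\ell/4$.
\item Box $j$ has been seen in at most $2p+\ell$ simulated rounds. This follows
from the supermartingale \eqref{eq:ville}.
\item Box $j$ has been seen in at least $2\ell p-\ell$ of the spare rounds that
follow simulated rounds. This follows in the same way, because
$\E e^{-\ind_F}\le e^{-\Pp(F)/2}$ for every event $F$.
\end{itemize}
The demand is then at most $2\ell p+\ell^2$, and the supply is at least
$2\ell p+2\ell^2-\ell$. So no shortage occurs, except with probability
$3nTe^{-\ell/2}\le1/T$. Each simulated round accounts for $4\ell+1$ real
rounds. The total regret is at most
$2\ell^2+(4\ell+1)\,\widetilde O(\sqrt{kT})+O(1)$.
\end{proof}

\section{Conclusion and Future Direction}

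One combinatorial dimension determines the minimax regret of every probing
tree, up to logarithmic factors, once $T\ge w^2d$. The repeated prophet
inequality avoids a polynomial dependence on $n$ because its tree has
dimension one. Its threshold structure and its monotonicity are not needed for
this.

Three questions remain open. For $T<w^2d$ the regret is not determined by $d$
alone, and we do not have a characterization there. Our lower bound chooses
the payoff, and particular payoffs, such as monotone ones, can be easier than
their tree. A dimension for a fixed payoff would capture this. Finally, we do
not know when the rate can be attained efficiently from an approximation
algorithm for known distributions.

\appendix
\section{Proof of Concentration along All Paths}
\label{app:concentration}

This appendix proves Lemma~\ref{lem:paths}. For a non-root node $u$, let
$\mu_u(x)$ and $\sigma_u^2(x)$ be the mean and variance of $W_u(x;y)$ for
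$y\sim D_{i(u)}$, with the samples held fixed. Let $\psi(z)=(1-z)^2$, and
define
\[
 \xi_u=Q_u-\mu_u,\qquad
 \zeta_u=\psi(Q_u)-\psi(\mu_u),\qquad
 \Sigma_v=\sum_{u\preceq v}\sigma_u^2,\qquad
 K_v=\max_{u\preceq v}\frac{\kappa(u)}{m_{i(u)}} .
\]
The terms $\xi_u$ make up the estimation error. The terms $\zeta_u$ will
control its variance.

\subsection{Two exponential inequalities}

Fix $x$ and $u$, and write $m=m_{i(u)}$. The function $W_u$ uses only the
samples of boxes strictly below $u$. None of these boxes lies in $P(u)$.
Condition on the samples of all boxes outside $P(u)$. Then $\mu_u$ and
$\sigma_u$ are fixed, and $Q_u$ is an average of $m$ independent variables in
$[0,1]$ with mean $\mu_u$ and variance $\sigma_u^2$. The inequality
$e^z\le1+z+z^2$, valid for $|z|\le1$, gives
\begin{equation}
 \E\exp\bigl\{\eta m\,(\pm\xi_u-\eta\sigma_u^2)\bigr\}\le1 .
 \label{eq:mgf1}
\end{equation}

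Next, split the $m$ variables into $m/2$ pairs. For the $j$th pair, let $Z_j$
be $\psi$ of the pair's average, minus $\psi(\mu_u)$. Convexity gives
$\zeta_u\le(2/m)\sum_jZ_j$. We have $|Z_j|\le1$ and $\E Z_j=\sigma_u^2/2$.
Since $\psi$ is $2$-Lipschitz on $[0,1]$, we also have
$\E Z_j^2\le2\sigma_u^2$. Thus $\E e^{Z_j/8}\le e^{3\sigma_u^2/32}$, and
\begin{equation}
 \E\exp\Bigl\{\frac m{16}\Bigl(\zeta_u-\frac34\sigma_u^2\Bigr)\Bigr\}\le1 .
 \label{eq:mgf2}
\end{equation}

\subsection{Uniform bounds on paths}

Keep $x$ fixed. For a non-root node $v$, let $m=m_{i(v)}$, and let
$\sum^{(v)}$ denote the sum over those $u\preceq v$ with $m_{i(u)}=m$. Expose
first the samples of the boxes outside $P(v)$. Then expose the boxes on the
path, from $v$ up to the root. When the box of $u$ is exposed, the known
samples are exactly those of the boxes outside $P(u)$. So \eqref{eq:mgf1} and
\eqref{eq:mgf2} multiply along the path. By Markov's inequality, except with
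probability $3e^{-\ell\kappa(v)}$,
\begin{equation}
 \Bigl|\sum\nolimits^{(v)}\xi_u\Bigr|
 \le\eta\sum\nolimits^{(v)}\sigma_u^2+\frac{\ell\kappa(v)}{\eta m},
 \qquad
 \sum\nolimits^{(v)}\zeta_u
 \le\frac34\sum\nolimits^{(v)}\sigma_u^2+\frac{16\ell\kappa(v)}m .
 \label{eq:level}
\end{equation}

Call $x$ \emph{bad} if \eqref{eq:level} fails for some $v$. Since
$\kappa\ge1$, we have $e^{-\ell\kappa(v)}\le e^{1-\ell}2^{-\kappa(v)}$. So each
$x$ is bad with probability at most $3e^{1-\ell}n\ell^2\le\delta^2/n$. By
Fubini's theorem and Markov's inequality, with probability at least $1-\delta$
over the samples, the bad set has $D$-measure at most $\delta/n$. Fix such
samples from now on.

Given any node $v$, group the nodes on its path by their sample sizes. There
are at most $\log_2T\le\ell$ groups. Apply \eqref{eq:level} at the deepest node
of each group. For every $x$ that is not bad, this gives
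\[
 \Bigl|\sum_{u\preceq v}\xi_u\Bigr|\le\eta\Sigma_v+\frac{\ell^2K_v}\eta,
 \qquad
 \sum_{u\preceq v}\zeta_u\le\frac34\Sigma_v+16\ell^2K_v .
\]
For bad $x$, the left sides are at most $n$. The bounds hold for all $v$ at
once, so they hold at the stopping node of any policy $\pi$. Therefore
\begin{equation}
 \E_\pi\Bigl|\sum_{u\preceq S}\xi_u\Bigr|
 \le\eta\,\E_\pi\Sigma_S+\frac{\ell^2}\eta\E_\pi K_S+\delta,
 \qquad
 \E_\pi\sum_{u\preceq S}\zeta_u
 \le\frac34\E_\pi\Sigma_S+16\ell^2\E_\pi K_S+\delta .
 \label{eq:policy}
\end{equation}

\subsection{The total variance does not grow with the depth}

Whether $\pi$ enters $u$ is decided before it sees $X_{i(u)}$. Given that it
enters, and given the contents seen so far, the mean of $\psi(W_u)$ is
\[
 \psi(\mu_u)+\sigma_u^2=\psi(Q_u)-\zeta_u+\sigma_u^2
 \ge\psi(W_{u^-})-2\gamma_u-\zeta_u+\sigma_u^2 .
\]
The inequality holds because $Q_u\le W_{u^-}+\gamma_u$, and $\psi$ is
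decreasing and $2$-Lipschitz on $[0,1]$. Sum along the path, and use
$\psi(W_S)-\psi(W_o)\le1-\psi(W_o)\le2W_o$. This gives
\[
 \E_\pi\Sigma_S\le2W_o+2\gamma(\pi)+\E_\pi\sum_{u\preceq S}\zeta_u .
\]
Substituting the second bound in \eqref{eq:policy} and rearranging, we get
\begin{equation}
 \E_\pi\Sigma_S\le8\bigl(W_o+\gamma(\pi)\bigr)+64\ell^2\E_\pi K_S+4\delta .
 \label{eq:variance}
\end{equation}

\subsection{The deficit identity}

Adding the definitions of $J$ and $A$ and telescoping gives
\[
 J(\pi)+A(\pi)-W_o
 =\E_\pi\sum_{u\preceq S}(W_u-Q_u)
 =-\E_\pi\sum_{u\preceq S}\xi_u .
\]
The second equality holds because $W_u$ has conditional mean $\mu_u$ when the
policy enters $u$. Insert \eqref{eq:variance} into the first bound in
\eqref{eq:policy}, and use $\eta\le1$. We obtain
\[
 \bigl|J(\pi)+A(\pi)-W_o\bigr|
 \le8\eta\bigl(W_o+\gamma(\pi)\bigr)+\frac{65\,\ell^2}\eta\,\E_\pi K_S+5\delta ,
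\]
which proves Lemma~\ref{lem:paths}.

\end{document}
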